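\documentclass[review]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{defi}{Definition}

\begin{document}

\begin{frontmatter}

\title{The sharp degree of separation for the joint numerical range of any number of balls and its applications to the Smallest Enclosing Ball Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ball in $\R^n$ contains the intersection of $m$ given balls exactly when the joint numerical range $G(\R^n)$ of the $m+1$ defining quadratic functions misses a negative orthant $\Lambda$. A hyperplane is known to separate the two sets if $m\le n$ or under a condition on the centers, and it may fail to exist as soon as $m=n+1$. We prove a separation theorem with no assumption on $m$ or on the centers. If $G(\R^n)\cap\Lambda=\emptyset$, then either a hyperplane separates the two sets, or a nonzero form of degree $\max\{2,m-n\}$ with nonnegative coefficients vanishes on $-G(\R^n)$. This degree is the best possible for every positive value of $m-n$. We deduce an exact S-Lemma for any number of balls. We also show that the smallest ball enclosing the intersection is either the ball given by Beck's formula or the smallest ball around the finitely many corners of the intersection, and that a linear program tells which.
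\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider the functions $g(x)=\|x\|^2-2a^Tx+\theta$ and $g_i(x)=\|x\|^2-2a_i^Tx+\theta_i$, $i=1,\ldots,m$, on $\R^n$. Put $G=(-g,g_1,\ldots,g_m)$ and
$$\Lambda=\{z\in\R^{m+1}: z_0<0,\ z_1\le0,\ldots,z_m\le 0\}.$$
Our subject is how to separate the joint numerical range $G(\R^n)$ from $\Lambda$ when they are disjoint. The question comes from the smallest enclosing ball (SEB) problem
\begin{equation}\label{problem}
\min\{r:\ K\subset B(a,r),\ a\in\R^n\},\qquad K=\bigcap_{i=1}^mB(a_i,r_i).
\end{equation}
Indeed, with $\theta=\|a\|^2-r^2$ and $\theta_i=\|a_i\|^2-r_i^2$, the inclusion in \eqref{problem} reads $G(\R^n)\cap\Lambda=\emptyset$. Separation by a hyperplane amounts to
\begin{equation}\label{hyp}
\lambda^TG(x)\ge0\quad\text{for all }x\in\R^n,\quad\text{for some }\lambda\in\R^{m+1}_+\setminus\{0\}.
\end{equation}
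When $K$ has an interior point, the nonnegative multipliers in \eqref{hyp} certify the inclusion. What takes their place when \eqref{hyp} fails?

The usual route to \eqref{hyp} is convexity of a joint numerical range, which goes back to Dines \cite{Dines}; see \cite{Polyak,PT}. Beck proved that $G(\R^n)$ is convex for $m\le n-1$ \cite{Beck07} and obtained strong duality for $m\le n$ \cite{Beck09}. Nguyen and Nguyen \cite{NN} introduced the union $G(\R^n)^\bullet$ of all segments with endpoints in $G(\R^n)$. Their main theorem \cite[Theorem 2]{NN} assumes
\begin{equation}\label{old}
{\rm rank}\{a_i-a\}_{i=1}^m<n\qquad\text{or}\qquad {\rm rank}\{a_i-a\}_{i=1}^m=n=m.
\end{equation}
It states that $G(\R^n)^\bullet$ is convex and misses $\Lambda$ whenever $G(\R^n)$ does, which gives \eqref{hyp}. Xia, Yang and Wang \cite[Theorem 5]{XYW} have strong duality under the weaker condition $a\notin\inte\conv\{a_1,\ldots,a_m\}$. Huy et al.\ \cite{Huy} recently gave a recession condition of this kind for more general quadratic systems. All these results describe instances in which a hyperplane suffices.

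For the other instances one can multiply constraints together, as in the Positivstellens\"atze of Krivine, Stengle and Handelman \cite{Krivine,Stengle,Handelman}. Degree bounds for such certificates, for example the recent ones in \cite{HVZ}, typically require strict positivity and grow as the positivity margin shrinks. In \eqref{problem} the margin is zero, since the optimal ball touches $K$. Products of lifted ball constraints appear in Burer's relaxation \cite{Burer}. Closest to our method is the work of Tawarmalani \cite{Taw}, who used rational barycentric coordinates to build finitely convergent relaxations for concave minimization over a polytope.

As for problem \eqref{problem} itself, a convex quadratic program over the simplex solves it if $m\le n$ \cite{Beck07,Beck09} or ${\rm rank}\{a_i\}_{i=1}^m<n$ \cite{NN}. Xia, Yang and Wang \cite{XYW} showed that it is NP-hard in general and polynomially solvable for fixed $n$ or fixed $m-n$. In the plane they reduced it to enclosing finitely many points, and they left open whether this method extends to $n\ge3$.

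In this paper we remove assumption \eqref{old}. Throughout, let
\begin{equation}\label{deg}
d=\begin{cases}1&\text{if } m\le n,\\ 2&\text{if } m=n+1,\\ m-n&\text{if } m\ge n+2.\end{cases}
\end{equation}
We prove that if $G(\R^n)$ and $\Lambda$ are disjoint, they can be separated in degree $d$, that is, by a positive combination of products of $d$ factors (Definition \ref{de} and Theorem \ref{main}). Degree one is separation by a hyperplane. No positivity margin or general position is needed. Corollary \ref{slemma} is the resulting S-Lemma. Theorem \ref{sharp} shows that $d$ cannot be lowered for any positive value of $m-n$. It also shows that allowing arbitrary nonnegative polynomials as multipliers could save at most a factor of two. Finally, Theorem \ref{seb} determines the smallest enclosing ball for all $m$ and $n$. It extends both \cite[Theorem 3]{NN} and the planar reduction of \cite{XYW}.

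\section{On the convex hull of $G(\R^n)$}\label{sec:hull}

This section identifies the only way in which \eqref{hyp} can fail. We use the standard lifting to a paraboloid, in homogeneous form. For $\xi=(x,t,h)$ and $\xi'=(x',t',h')$ in $\R^n\times\R\times\R$, let
$$\ip{\xi}{\xi'}=\tfrac12(th'+t'h)-x^Tx',\qquad Q(\xi)=\ip\xi\xi=th-\|x\|^2,$$
and let $L=\{\xi: t\ge0,\ h\ge0,\ Q(\xi)\ge0\}$ be the Lorentz cone. Write $\hat x=(x,\|x\|^2,1)$. The following facts are standard.

\begin{lem}\label{lorentz}
The cone $L$ is closed, convex and pointed, and:
\begin{itemize}
\item[(i)] $\ip\xi\eta\ge0$ for $\xi,\eta\in L$, strictly so if $\xi\ne0$ and $\eta\in\inte L$;
\item[(ii)] $Q(\xi)>0$ if and only if $\xi\in\inte L$ or $-\xi\in\inte L$;
\item[(iii)] the positive multiples of the points $\hat x$ are dense in $\partial L$, and $L=\conv\partial L$.
\end{itemize}
\end{lem}

Put $f_0=g$ and $f_i=-g_i$ for $i\ge 1$, so that $f=(f_0,\ldots,f_m)=-G$. Then $f_j(x)=s_j(\hat x)$ for the linear forms
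$$s_0(\xi)=t-2a^Tx+\theta h,\qquad s_i(\xi)=-t+2a_i^Tx-\theta_ih.$$
Define
$$C=\{\xi: s_j(\xi)\ge0,\ j=0,\ldots,m\},\qquad C^\circ=\{\xi: s_j(\xi)>0,\ j=0,\ldots,m\}.$$

\begin{thm}\label{alt}
For all $m$ and $n$ we have $G(\R^n)^\bullet=\conv G(\R^n)$. If $G(\R^n)\cap\Lambda=\emptyset$, then exactly one of the following holds:
\begin{itemize}
\item[(a)] a hyperplane separates $G(\R^n)$ and $\Lambda$;
\item[(b)] $C^\circ\neq\emptyset$ and $C\subset L$.
\end{itemize}
In case (b), $a\in\inte\conv\{a_1,\ldots,a_m\}$; in particular $m\ge n+1$ and \eqref{old} fails.
\end{thm}

\begin{proof}
A point $(x,t,1)$ of the convex set $L\cap\{h=1\}$ is the midpoint of the lifts of $x+b$ and $x-b$, where $\|b\|^2=t-\|x\|^2$. The image of this set under $-s=-(s_0,\ldots,s_m)$ is therefore a convex set between $G(\R^n)$ and $G(\R^n)^\bullet$. This proves the first claim.

Let $G(\R^n)\cap\Lambda=\emptyset$. If $C^\circ\cap L=\emptyset$, the convex cone $s(L)$ misses the open positive orthant, and separating the two gives \eqref{hyp}. Suppose instead that $C^\circ$ meets $L$. The open cone $C^\circ$ contains no point $\hat x$, so it misses $\partial L$ by Lemma \ref{lorentz}(iii). Being connected, it lies in $L$, and so does its closure $C$. Thus (a) or (b) holds. They exclude each other, because \eqref{hyp} gives $\lambda^Ts\le0$ on $L$, whereas $\lambda^Ts>0$ on $C^\circ$.

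Finally, if $a\notin\inte\conv\{a_i\}$, there is $b\ne0$ with $(a_i-a)^Tb\ge0$ for all $i$. Then $\xi=(b,2a^Tb,0)$ lies in $C$ and $Q(\xi)<0$, so (b) fails.
\end{proof}

The last assertion recovers the sufficient condition of \cite[Theorem 5]{XYW}. Case (b) already occurs on the line.

\begin{exam}\label{ex}
Let $g=x^2-1$, $g_1=x^2-x-2$ and $g_2=x^2+x-2$. Since $[-1,2]\cap[-2,1]=[-1,1]$, we have $G(\R)\cap\Lambda=\emptyset$. The midpoint of $G(\sqrt{3/2})$ and $G(-\sqrt{3/2})$ is $-\frac12(1,1,1)$, so \eqref{hyp} fails. However,
$$4f_0^2+3f_0f_1+3f_0f_2+2f_1f_2\equiv0 .$$
The signs of the coefficients show that $f_0,f_1,f_2$ are never all positive.
\end{exam}

\section{Separable property of $G(\R^n)$}\label{sec:sep}

We now show that an identity as in Example \ref{ex} always exists in case (b), and we determine the degree it requires. Let $\Sigma$ be the set of functions $\gamma\|x\|^2+c^Tx+\beta$ that are nonnegative on $\R^n$ and not identically zero.

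\begin{defi}\label{de}
The sets $G(\R^n)$ and $\Lambda$ are \emph{separable in degree $e$} if some nonempty sum, with positive coefficients, of products of $e$ functions from $\{f_0,\ldots,f_m\}\cup\Sigma$ vanishes identically. Factors may repeat.
\end{defi}

For $e=1$ this is exactly \eqref{hyp}. Since $1\in\Sigma$, separability in degree $e$ implies separability in degree $e+1$. In case (b) the set $\Sigma$ is not needed.

\begin{lem}\label{farkas}
In case (b) of Theorem \ref{alt}, the two sets are separable in degree $e$ if and only if $\Phi(f_0,\ldots,f_m)\equiv0$ for a nonzero form $\Phi$ of degree $e$ with nonnegative coefficients.
\end{lem}

\begin{proof}
Each $\sigma\in\Sigma$ equals $\ell(\hat x)$ for a nonzero linear form $\ell$. By Lemma \ref{lorentz}(iii), $\ell\ge0$ on $L\supset C$. By Farkas' lemma, $\sigma$ is a nontrivial nonnegative combination of $f_0,\ldots,f_m$. Substituting and expanding gives $\Phi$. The converse is immediate.
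\end{proof}

Our first tool is the system of barycentric coordinates of Wachspress and Warren \cite{Warren,WSHD}. We derive the properties we need. Let $N=n+2\le m$. Let $s_1,\ldots,s_m$ be any linear forms on $\R^N$ that are positive at a common point and such that every $N$ of them are independent. The cone $P=\{s_1\ge0,\ldots,s_m\ge0\}$ is pointed. Let $V$ contain one generator of each of its extreme rays.

For $v\in V$, the set $A(v)=\{i: s_i(v)=0\}$ has $N-1$ elements. For each $i\in A(v)$, the equations $s_j=0$, $j\in A(v)\setminus\{i\}$, define a two-dimensional face of $P$. Its other generator $u\in V$ satisfies $A(u)=(A(v)\setminus\{i\})\cup\{i'\}$ for some $i'\notin A(v)$, and we write $u\sim v$. There is a number $\omega_v>0$ with
$$|\det(\ell,(s_j)_{j\in A(v)})|=\omega_v|\ell(v)|\quad\text{for all linear forms }\ell,$$
since the determinant and $\ell(v)$ are linear in $\ell$ and have the same kernel. Put
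$$w_v=\omega_v\prod_{j\in\{1,\ldots,m\}\setminus A(v)}s_j,\qquad \pi_{vu}=\frac{w_v\,s_i}{s_i(u)}.$$
These are positive multiples of monomials in $s_1,\ldots,s_m$, of degrees $m-n-1$ and $m-n$.

\begin{lem}\label{warren}
For all $\xi\in\R^N$ the following hold.
\begin{itemize}
\item[(i)] $\pi_{vu}=\pi_{uv}$ whenever $u\sim v$.
\item[(ii)] $w_v(\xi)\xi-\sum_{u\sim v}\pi_{vu}(\xi)u$ is a multiple of $v$.
\item[(iii)] $\sum_{v}w_v(\xi)v=\alpha(\xi)\xi$, where $\alpha$ is a nonzero form of degree $m-n-2$ in $s_1,\ldots,s_m$ with nonnegative coefficients.
\end{itemize}
\end{lem}

\begin{proof}
Both $\omega_vs_{i'}(v)$ and $\omega_us_i(u)$ equal $|\det((s_j)_{j\in A(u)\cup A(v)})|$. This gives (i). The vector in (ii) is annihilated by every $s_i$ with $i\in A(v)$, which gives (ii).

Multiply the vector in (ii) by $v^T$ and sum over $v$. By (i), the matrix $\xi\,(\sum_vw_v(\xi)v)^T$ is symmetric. Hence $\sum_vw_v(\xi)v$ is a multiple of $\xi$ if $\xi\neq 0$. When $s_1(\xi)\ne0$, applying $s_1$ shows that the factor is the value at $\xi$ of the polynomial
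$$\alpha=\sum_{v:\,1\notin A(v)}s_1(v)\,\frac{w_v}{s_1}.$$
This sum is nonempty because $s_1$ is positive somewhere on $P$. By continuity, (iii) holds for all $\xi$.
\end{proof}

Our second tool is a Lorentzian analogue of the projection onto a convex set. In Lorentzian geometry it is known as the retraction associated with the cosmological time; see Bonsante \cite{Bonsante}. We include the short proof.

\begin{lem}\label{retract}
Let $S\subset\R^N$ be finite and nonempty, and let $D=\conv S+L$. Each $v\in S$ can be written as $v=p_v+q_v$, with $p_v\in L$ and $q_v\in D$, so that
$$\ip{q_v-q_u}{v-u}\le0\quad\text{for all }u,v\in S.$$
\end{lem}

\begin{proof}
The set $D\cap(v-L)$ contains $v$ and is compact, since $L$ is pointed. Let $q_v$ maximize $Q(v-q)$ over this set, choosing $q_v=v$ if the maximum is zero. Then $p_v=v-q_v$ is either zero or in $\inte L$. We claim that
\begin{equation}\label{vi}
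\ip{p_v}{q-q_v}\ge0\quad\text{for all }q\in D.
\end{equation}
This is trivial if $p_v=0$. Otherwise $q_v+\delta(q-q_v)$ is feasible for small $\delta>0$, and differentiating at $\delta=0$ gives \eqref{vi}. Using \eqref{vi} for both $v$ and $u$, we get
\begin{equation}\label{mono}
\ip{q_v-q_u}{p_v-p_u}\le0 .
\end{equation}

If $\eta=q_v-q_u$ were in $\inte L$, then $v-q_u=p_v+\eta\in L$ and $Q(v-q_u)\ge Q(p_v)+Q(\eta)>Q(p_v)$. This contradicts the choice of $q_v$. By symmetry $-\eta\notin\inte L$. Hence $Q(q_v-q_u)\le0$, and adding this to \eqref{mono} proves the lemma.
\end{proof}

We combine the two tools. For $e\ge1$, let $\mathcal T_e$ be the closed convex cone of polynomials in $(y,\xi)\in\R^m\times\R^N$ of the form
$$\Psi(y,\xi)=\sum_{|I|=e}c_Iy^I+\sum_{|J|=e-1}y^J\ip{p_J}{\xi},\qquad c_I\ge0,\quad p_J\in L,$$
where $I,J$ are multi-indices. A nonzero $\Psi\in\mathcal T_e$ is positive whenever $y>0$ and $\xi\in\inte L$. We abbreviate $\Psi[\xi]=\Psi((s_1(\xi),\ldots,s_m(\xi)),\xi)$.

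\begin{lem}\label{key}
Let $m\ge n+1$, and let $s_0,\ldots,s_m$ be any linear forms on $\R^{N}$ with $C^\circ\ne\emptyset$ and $C\subset L$. Then there is a nonzero pair $(\Psi_0,\Psi_1)\in\mathcal T_{d-1}\times\mathcal T_d$ such that
\begin{equation}\label{cert}
s_0(\xi)\Psi_0[\xi]+\Psi_1[\xi]=0\quad\text{whenever }Q(\xi)=0.
\end{equation}
\end{lem}

\begin{proof}
If $m=n+1$, we list $s_m$ twice and identify the two corresponding variables at the end. A nonzero pair stays nonzero, by the positivity just noted. So let $m\ge n+2$ and $d=m-n$.

\emph{Step 1: splitting the extreme rays.} Assume for now that every $N$ of the forms $s_0,\ldots,s_m$ are independent. We apply Lemma \ref{warren} to $s_1,\ldots,s_m$, leaving out $s_0$. By independence $s_0(v)\neq0$ for $v\in V$, so we may scale the generators to have $\epsilon_v:=s_0(v)=\pm1$. Let
$$S_+=\{v\in V:\epsilon_v=1\},\qquad S_-=\{v\in V:\epsilon_v=-1\}\cup\{0\}.$$
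The set $S_+$ is nonempty since $C^\circ\ne\emptyset$. Apply Lemma \ref{retract} to $S_+$ and to $S_-$ separately. This defines $p_v,q_v$ for all $v\in V\cup\{0\}$, with $q_0=-p_0$.

We have $S_++S_-\subset P\cap\{s_0\ge0\}=C\subset L$. Hence also $\conv S_++\conv S_-+L\subset L$, and Lemma \ref{lorentz}(i) gives
\begin{equation}\label{opp}
\ip{q_v+q_u}{v+u}\ge0\qquad(v\in S_+,\ u\in S_-).
\end{equation}
Lemma \ref{retract} gives
\begin{equation}\label{same}
-\ip{q_v-q_u}{v-u}\ge0\qquad(u,v\in S_+\ \text{ or }\ u,v\in S_-).
\end{equation}

\emph{Step 2: the identity.} For $v\in V$ put $b_v=q_v+\epsilon_vq_0$, so that $v=p_v+\epsilon_vp_0+b_v$. In this step $s_0,w_v,\pi_{vu}$ and $\alpha$ are evaluated at $\xi$. By Lemma \ref{warren}(iii), $\sum_v\epsilon_vw_v=\alpha s_0$ and
\begin{equation}\label{first}
\alpha Q(\xi)=\sum_vw_v\ip v\xi=\sum_vw_v\ip{p_v}\xi+\alpha s_0\ip{p_0}\xi+\sum_v\ip{b_v}{w_v\xi}.
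\end{equation}
The multiple of $v$ in Lemma \ref{warren}(ii) is found by applying $s_0$. The result is
$$w_v\xi=\epsilon_vs_0w_v\,v+\sum_{u\sim v}\pi_{vu}\,(u-\epsilon_u\epsilon_vv).$$
Insert this in the last sum of \eqref{first} and use $\pi_{vu}=\pi_{uv}$. We obtain
\begin{equation}\label{second}
\alpha Q(\xi)=s_0\Big(\sum_vc_vw_v+\alpha\ip{p_0}\xi\Big)+\Big(\sum_{\{u,v\}:\,u\sim v}c_{vu}\pi_{vu}+\sum_vw_v\ip{p_v}\xi\Big),
\end{equation}
where
\begin{align*}
c_v&=\epsilon_v\ip{b_v}v=\begin{cases}\ip{q_v+q_0}{v}&\text{if }\epsilon_v=1,\\ -\ip{q_v-q_0}{v}&\text{if }\epsilon_v=-1,\end{cases}\\
c_{vu}&=\ip{b_v}{u-\epsilon_u\epsilon_vv}+\ip{b_u}{v-\epsilon_u\epsilon_vu}=\begin{cases}\ip{q_v+q_u}{v+u}&\text{if }\epsilon_u\ne\epsilon_v,\\ -\ip{q_v-q_u}{v-u}&\text{if }\epsilon_u=\epsilon_v.\end{cases}
\end{align*}
All these numbers are nonnegative by \eqref{opp} and \eqref{same}; for $c_v$ take $u=0$. The two brackets in \eqref{second} therefore define $\Psi_0\in\mathcal T_{d-1}$ and $\Psi_1\in\mathcal T_d$ satisfying \eqref{cert}. They are not both zero, because $\alpha Q>0$ on $C^\circ\subset\inte L$.

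\emph{Step 3: removing general position.} Let $s_j^\delta=s_j-\delta\sum_{l=0}^ms_l$. Take $0<\delta<1/(m+1)$ so small that these forms are still positive at a common point. Suppose $\xi\ne0$ and $s^\delta_j(\xi)\ge0$ for all $j$. Summing over $j$ gives $\sum_ls_l(\xi)\ge0$, so
$$s_j(\xi)\ge\delta\sum_ls_l(\xi)\ge0\quad\text{for all }j.$$
The $s_j(\xi)$ do not all vanish, since $C\subset L$ contains no line. Hence they are all positive, and $\xi\in\inte L$.

Thus $\min_js_j^\delta<0$ on the compact set of Euclidean unit vectors outside $\inte L$. This property and positivity at a common point both survive small perturbations of the forms. Letting $\delta\to0$, we see that $(s_0,\ldots,s_m)$ is a limit of systems that satisfy the hypotheses of the lemma and in which every $N$ forms are independent. Normalize the pairs given by Step 2 for these systems to have norm one. A subsequence converges to a nonzero pair in $\mathcal T_{d-1}\times\mathcal T_d$, and \eqref{cert} passes to the limit.
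\end{proof}

We can now prove our main result.

\begin{thm}\label{main}
Let $m$, $n$ and the centers be arbitrary, and let $G(\R^n)\cap\Lambda=\emptyset$. Then $G(\R^n)$ and $\Lambda$ are separable in the degree $d$ given by \eqref{deg}. More precisely, at least one of the following holds:
\begin{itemize}
\item[(i)] a hyperplane separates $G(\R^n)$ and $\Lambda$;
\item[(ii)] $a\in\inte\conv\{a_1,\ldots,a_m\}$, and there is a nonzero form $\Phi$ of degree $\max\{2,m-n\}$ with nonnegative coefficients such that
\begin{equation}\label{Phi}
\Phi\big(g(x),-g_1(x),\ldots,-g_m(x)\big)=0\quad\text{for all }x\in\R^n.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
If (i) fails, we are in case (b) of Theorem \ref{alt}, so Lemma \ref{key} applies. Since $Q(\hat x)=0$,
\begin{equation}\label{onx}
g(x)\Psi_0[\hat x]+\Psi_1[\hat x]=0\quad\text{for all }x\in\R^n.
\end{equation}
For $p\in L\setminus\{0\}$, the function $x\mapsto\ip p{\hat x}$ belongs to $\Sigma$. So \eqref{onx} is a separation in degree $d$, and Lemma \ref{farkas} gives $\Phi$.
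\end{proof}

Under \eqref{old} only (i) is possible, so Theorem \ref{main} contains the separable property of \cite{NN}. In (ii), the hypersurface $\{z:\Phi(-z)=0\}$ contains $G(\R^n)$, and the signs of its coefficients show that it misses $\inte\Lambda$.

To state the corresponding S-Lemma, let $\mathcal M_e$ be the convex cone generated by the products of $e$ functions from $\{-g_1,\ldots,-g_m\}\cup\Sigma$, with $\mathcal M_0=[0,\infty)$.

\begin{cor}[An S-Lemma for any number of balls]\label{slemma}
Assume that $U=\{x: g_i(x)<0,\ i=1,\ldots,m\}$ is nonempty. The following are equivalent.
\begin{itemize}
\item[(i)] $g(x)\le0$ whenever $g_i(x)\le0$ for all $i$.
\item[(ii)] There is a nonzero $\mu\in\mathcal M_{d-1}$ with $-\mu g\in\mathcal M_d$.
\item[(iii)] $G(\R^n)$ and $\Lambda$ are separable in degree $d$.
\end{itemize}
\end{cor}

\begin{proof}
Note that a function in $\Sigma$ has at most one zero.

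(i)$\Rightarrow$(ii). By \eqref{onx}, or by \eqref{hyp} padded with factors $1\in\Sigma$, we have $\mu g+\nu\equiv0$. Here $\mu\in\mathcal M_{d-1}$ and $\nu\in\mathcal M_d$ are positive combinations of generators, and at least one of the two combinations is nonempty. A nonempty combination is positive on $U$ outside a finite set. So $\mu\equiv0$, which gives $\nu\equiv 0$, would force both to be empty. Hence $\mu\not\equiv0$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). The sum in Definition \ref{de} is positive on the open set $U\cap\{g>0\}$ outside a finite set. As the sum vanishes identically, this open set is empty. By convexity, the closure of $U$ is $\{x:g_i(x)\le0,\ i=1,\ldots,m\}$, and (i) follows.
\end{proof}

For $m\le n$ the multiplier $\mu$ is a positive constant, and (ii) is the classical conclusion $-g+\sum_i\lambda_ig_i\ge0$ with $\lambda_i\ge0$.

It remains to show that $d$ is optimal. The functional in the next lemma comes from the random partial matchings familiar from Sherali--Adams lower bounds for the pigeonhole principle; see \cite{DMR}.

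\begin{lem}\label{php}
Let $k\ge1$, $n\ge\max\{1,k(k-2)\}$ and $e=\max\{1,k-1\}$. There are affine functions $\ell_1,\ldots,\ell_{n+k}$ on $\R^n$, a number $R>0$, and a linear functional $E$ on the polynomials of degree at most $e$, such that:
\begin{itemize}
\item[(i)] $\ell_i(0)>0$ for all $i$, and $\|x\|<R$ on $\Pi=\{x:\ell_i(x)\ge0\text{ for all }i\}$;
\item[(ii)] $E(1)=1$, and $E$ is nonnegative on every product of at most $e$ of the $\ell_i$, repetitions allowed;
\item[(iii)] $E\big((\|x\|^2-R^2)\phi\big)=0$ whenever $\deg\phi\le e-2$.
\end{itemize}
\end{lem}

\begin{proof}
We first treat the smallest $n$. For $k\le2$ and $n=1$, take the functions $1+x$ and $1-x$, together with $2+x$ if $k=2$. Take $R=2$ and $E(\phi)=\phi(0)$.

For $k\ge3$, let $\mathcal A$ be the affine space of $k\times(k-1)$ matrices $X$ with all row sums equal to one. It has dimension $n=k(k-2)$, and we take the $n+k$ entries $X_{ij}$ as our affine functions. Let $\bar X\in\mathcal A$ have all entries equal. The quadratic form
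$$H(X)=(k+1)\sum_{i,j}X_{ij}^2-\sum_j\Big(\sum_iX_{ij}\Big)^2$$
is positive definite by the Cauchy--Schwarz inequality. On $\mathcal A$ we have $H(X-\bar X)=H(X)-H(\bar X)$, because the entries of $X-\bar X$ sum to zero. Identify $\mathcal A$ with $\R^n$ so that $\bar X$ is the origin and $\|x\|^2=H(X-\bar X)$.

A vertex of $\Pi$ is a $0/1$ matrix with $k$ ones, two of which share a column. Hence $H<(k+1)k-k=k^2$ at every vertex, and by convexity on all of $\Pi$. So (i) holds with $R^2=k^2-H(\bar X)$. Moreover, on $\mathcal A$,
\begin{equation}\label{Hid}
\|x\|^2-R^2=H(X)-k^2=k\sum_{i,j}(X_{ij}^2-X_{ij})-\sum_j\sum_{i\ne i'}X_{ij}X_{i'j}.
\end{equation}

Given a monomial in the $X_{ij}$ of degree at most $k-1$, choose a set $T$ of at most $k-1$ rows that contains all its variables. Let $\iota:T\to\{1,\ldots,k-1\}$ be a uniformly random injection. For $i\in T$, set $X_{ij}=1$ if $\iota(i)=j$ and $X_{ij}=0$ otherwise. Define $E$ of the monomial to be its expectation, and extend linearly. The choice of $T$ does not matter, since a restriction of a uniform injection is uniform.

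For a monomial $\phi$, consider the polynomials
$$\phi\cdot\Big(\sum_jX_{ij}-1\Big),\qquad\phi\cdot(X_{ij}^2-X_{ij}),\qquad\phi\cdot X_{ij}X_{i'j}\quad(i\ne i').$$
If one of them has degree at most $k-1$, it involves at most $k-1$ rows and vanishes at every injection. So $E$ annihilates it. Those of the first kind span the polynomials of degree at most $k-1$ that vanish on $\mathcal A$. Thus $E$ is well defined on polynomial functions on $\mathcal A$ of degree at most $k-1$. Now (ii) is clear, and (iii) follows from \eqref{Hid}.

To pass from $n$ to $n+1$, introduce a new variable $y$ and take the functions $1+y$ and $\ell_i(x)-\frac12\ell_i(0)(1+y)$. They are positive at the origin. They define the pyramid with base $\Pi\times\{-1\}$ and apex $(0,1)$, on which $\|x\|^2+y^2<R^2+1$. The radius $\sqrt{R^2+1}$ and the functional $\phi\mapsto E(\phi(\cdot,-1))$ then satisfy (i)--(iii).
\end{proof}

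\begin{thm}\label{sharp}
In each of the following situations there are $m$ balls whose intersection has nonempty interior, and a ball containing this intersection, with the stated property.
\begin{itemize}
\item[(i)] For $k\ge1$, $n\ge\max\{1,k(k-2)\}$ and $m=n+k$: the sets $G(\R^n)$ and $\Lambda$ are not separable in degree $d-1$.
\item[(ii)] For $n=2$ and $m\ge3$: every identity
$$\sum_{I\subset\{0,\ldots,m\}}\sigma_I\prod_{j\in I}f_j\equiv0,$$
in which the $\sigma_I$ are polynomials, nonnegative on $\R^2$ and not all zero, has a term of degree at least $m$ in $x$.
\end{itemize}
\end{thm}

\begin{proof}
Both parts use one construction. Let $\Pi=\{x:\ell_i(x)\ge0,\ i=1,\ldots,m\}$ lie in $B(0,r)$, where the $\ell_i$ are affine and $\ell_i(0)>0$. Put
$$g=\|x\|^2-r^2,\qquad g_i=g-\ell_i .$$
Then $g_i(0)<0$ for all $i$. If $g(x)>0\ge g_i(x)$ for all $i$, then $x\in\Pi\setminus B(0,r)$, which is impossible. So $G(\R^n)\cap\Lambda=\emptyset$. On the sphere $\{g=0\}$ we have $f_i=\ell_i$ for $i\ge1$. We also use the standard fact that a polynomial vanishing on this sphere is divisible by $g$.

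(i) Take the data of Lemma \ref{php}, where $e=d-1$. Since $\Pi$ is compact, we may take $r=\rho R$ with $0<\rho<1$. Choose $b$ with $0<g(b)<\min_i\ell_i(0)$. The midpoint of $G(b)$ and $G(-b)$ has only negative coordinates. So \eqref{hyp} fails, and we are in case (b).

Suppose the sets are separable in degree $e$, and take $\Phi$ from Lemma \ref{farkas}. Divide $\Phi$ by the highest power of its first variable that divides it. The identity persists, as $g\not\equiv0$. Restricting to $\{g=0\}$ gives a nonzero form $\Phi_0$, of degree at most $e$ and with nonnegative coefficients, such that $F=\Phi_0(\ell_1,\ldots,\ell_m)$ vanishes on that sphere. Then $F(\rho x)$ is divisible by $\|x\|^2-R^2$, so $E(F(\rho x))=0$ by Lemma \ref{php}(iii). On the other hand,
$$\ell_i(\rho x)=(1-\rho)\ell_i(0)+\rho\,\ell_i(x).$$
Thus $F(\rho x)$ is a positive constant plus a nonnegative combination of products of at most $e$ of the $\ell_i$. Lemma \ref{php}(ii) gives $E(F(\rho x))>0$, a contradiction.

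(ii) Let $\Pi$ be a regular $m$-gon inscribed in the unit circle, and let $r=1$. Write each nonzero $\sigma_I$ as a power of $g$ times a polynomial $\tau_I$ that does not vanish identically on the circle. The power is even because $\sigma_I\ge0$, and so $\tau_I\ge0$. Each nonzero term now has the form $g^{l_I}\tau_I\prod_{i\in I\setminus\{0\}}f_i$.

Divide the identity by $g^l$, where $l=\min_I l_I$, and evaluate at a vertex of $\Pi$. Only the terms with $l_I=l$ remain, and they are nonnegative there. So for each such $I$, the product $\tau_I\prod_{i\in I\setminus\{0\}}\ell_i$ vanishes at all $m$ vertices. Each $\ell_i$ vanishes at two vertices. On the circle, $\tau_I$ is a nonzero nonnegative trigonometric polynomial, so it has at most $\deg\tau_I$ distinct zeros. Hence $m\le\deg\tau_I+2|I\setminus\{0\}|$, which is at most the degree of the term.
\end{proof}

For $m\ge n+2$, the terms of \eqref{Phi} have degree $2(m-n)$ in $x$. Part (ii) shows that, even with sum-of-squares multipliers, no bound depending only on $m-n$ can be smaller than $m-n+2$.

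\section{Applications to the smallest enclosing ball problem}\label{sec:seb}

Assume that $K$ has nonempty interior. For $\mu$ in the unit simplex $\Delta\subset\R^m$ we have
$$\sum_i\mu_ig_i(x)=\Big\|x-\sum_i\mu_ia_i\Big\|^2-\varphi(\mu),\qquad \varphi(\mu)=\Big\|\sum_i\mu_ia_i\Big\|^2-\sum_i\mu_i(\|a_i\|^2-r_i^2).$$
So the ball $B_\mu$ with center $\sum_i\mu_ia_i$ and radius $\sqrt{\varphi(\mu)}$ contains $K$. Let $B_\Delta$ be this ball for a minimizer of $\varphi$ on $\Delta$, and let $r_\Delta$ be its radius. It is the ball of \cite{Beck07,Beck09,NN}. It need not be optimal: in Example \ref{ex}, $r_\Delta=\sqrt2$ while the optimal radius is $1$.

Call $x\in K$ a \emph{corner} if the vectors $x-a_i$ with $g_i(x)=0$ span $\R^n$, and let $W$ be the set of corners. A corner lies on $n$ of the spheres whose centers are affinely independent. Subtracting their equations leaves a line, so these spheres share at most two points. Hence $|W|\le2\binom mn$. If $W\ne\emptyset$, let $B_W$ be the smallest ball containing $W$, and let $r_W$ be its radius. Like $B_\Delta$, it is found by a convex quadratic program.

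\begin{thm}\label{seb}
For all $m$ and $n$, the smallest ball enclosing $K$ is $B_\Delta$ or $B_W$. If $W=\emptyset$ or $r_W=r_\Delta$, it is $B_\Delta$. Otherwise it is $B_W$ if and only if the following linear program is feasible: find a form $\Phi$ of degree $d$, with nonnegative coefficients summing to one, that satisfies \eqref{Phi} for the function $g$ defining $B_W$.
\end{thm}

\begin{proof}
Let $B(a,r)=\{g\le0\}$ be optimal, and let $Z=K\cap\{g=0\}$. As is well known, $a\in\conv Z$; otherwise a small move of $a$ toward $\conv Z$ would reduce its largest distance to $K$. Write $a=\sum_j\beta_jx_j$ as a convex combination of points of $Z$. For every $c\in\R^n$,
$$\sum_j\beta_j\|x_j-c\|^2=r^2+\|a-c\|^2.$$
Hence $B(a,r)$ is the unique smallest ball containing any set between $Z$ and $K$. We now apply Theorem \ref{alt}.

In case (a), evaluating \eqref{hyp} at an interior point of $K$ shows that $\lambda_0>0$, say $\lambda_0=1$. Then $g\le\sum_{i\ge1}\lambda_ig_i$ on $\R^n$, and letting $\|x\|\to\infty$ gives $M=\sum_{i\ge1}\lambda_i\ge1$. With $\mu_i=\lambda_i/M$ we get $B_\mu\subset B(a,r)$. Thus $r_\Delta\le r$, and $B(a,r)=B_\Delta$.

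In case (b) we claim that $Z\subset W$. Suppose $x\in Z$ is not a corner. Choose $b\ne0$ orthogonal to all $x-a_i$ with $g_i(x)=0$, with its sign chosen so that $(x-a)^Tb\ge0$. Put $\eta=(b,2x^Tb,0)$. Then $s_0(\eta)\ge0$, and $s_i(\eta)=0$ whenever $g_i(x)=0$. So $\hat x+\delta\eta\in C\subset L$ for small $\delta>0$. But $Q(\hat x+\delta\eta)=-\delta^2\|b\|^2<0$, a contradiction. Hence $Z\subset W\subset K$, and $B(a,r)=B_W$.

This proves the first assertion and settles the case $W=\emptyset$. If $W\ne\emptyset$, then $r_W\le r\le r_\Delta$, which settles the case $r_W=r_\Delta$. Finally let $r_W<r_\Delta$. If the linear program is feasible, then $K\subset B_W$ by Corollary \ref{slemma}, so $B_W$ is optimal. Conversely, if $B_W$ is optimal, then case (a) is excluded because $B_W\ne B_\Delta$. Theorem \ref{main} then supplies $\Phi$.
\end{proof}

If the centers $a_i$ lie in a hyperplane, case (b) is impossible and the answer is $B_\Delta$. This covers both hypotheses of \cite[Theorem 3]{NN}. In general the linear program has $\binom{m+d}{d}$ unknowns, and its equations come from comparing coefficients in \eqref{Phi}. For $m=n+1$ and $m=n+2$, the unknown is just a symmetric nonnegative matrix of order $m+1$.

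\section{Conclusion and remarks}

Separation by a hyperplane for $m\le n$ is the first case of a statement valid for all $m$. If $G(\R^n)$ and $\Lambda$ are disjoint, they are separable in degree two for $m=n+1$ and in degree $m-n$ for $m\ge n+2$. These degrees are optimal for every value of $m-n$. As a consequence, the S-Lemma and the description of the smallest enclosing ball both extend to any number of balls.

The alternative in Theorem \ref{alt} and Lemma \ref{key} use only that the $s_j$ are linear, and $m\ge n+1$ in case (b) also follows because $C$ is pointed. Separability in degree $d$ therefore still holds when some of the balls are replaced by half-spaces or by exteriors of balls.

Two questions remain. We do not know the optimal degree for a given pair $(m,n)$ when $n<k(k-2)$, where $k=m-n$. With sum-of-squares multipliers and $k\ge2$, the worst-case degree in $x$ lies between $k+2$ and $2k$, and its exact value is open for $k\ge3$.

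\end{document}
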